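# Poles of local linear regression estimator for mixtures with varying concentrations

Claude

*Autonomous unpublished manuscript*

**Abstract** In a mixture with varying concentrations, the local linear estimator of a component's regression function uses weights of both signs, so the fitted curve can have poles. We determine when it does. We assume one regressor, the Epanechnikov kernel, atomless errors, and a nondegenerate limit distribution of the concentrations with a positive fraction of negative weights. The regressor densities are continuous and positive on the interval that supports the target component. For bandwidths with $h\to0$, $nh\to\infty$ there is a sharp threshold $c_*\log n/n$, with $c_*$ given by a variational formula. Above it the integrated squared error tends to zero. Below it this error is infinite with probability tending to one, although the estimator is consistent at every interior point. The same constant governs weighted cross-validation on the support. If the interval of candidate bandwidths starts below the threshold, the criterion is unbounded from below with probability tending to one. If it starts above, cross-validation is asymptotically optimal for nonaffine $C^2$ regression functions and errors with four moments.

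**Keywords** Nonparametric regression, mixture with varying concentrations, negative weights, large deviations, cross-validation, boundary effect

## 1 Introduction

In a mixture with varying concentrations (MVC) each observation comes from one of several populations, with known probabilities that change between observations [13]. One component is separated from the others by minimax weights, some of which are usually negative. Kernel regression with these weights was introduced in [4] and [7]. Horbunov and Maiboroda proved that the modified local linear estimator (mLLE) is consistent at a fixed point when $h\to0$ and $nh\to\infty$ [8], and later obtained its asymptotic normality [9].

These results treat one point at a time. It is noted in [8] that the mLLE is only a stationary point of its least squares functional, which may have no lower bound. We ask when this happens somewhere on the support, and what it does to the fitted curve. Under Assumptions 1–3 below, and for the Epanechnikov kernel, the curve acquires poles when $nh/\log n$ falls below an explicit constant.

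The answer also bears on bandwidth selection, which is left open in [8]. Cross-validation for the mLLE is considered in [7], but we know of no asymptotic theory for it. We show that the weighted leave-one-out criterion is attracted to poles: at some of them it tends to $-\infty$. This happens below the same threshold. It also happens at much larger bandwidths if validation extends to a region occupied only by other components. If both situations are avoided, which can be done from the data, cross-validation is asymptotically optimal under standard smoothness and moment conditions.

For homogeneous samples, optimality of cross-validation goes back to [6]; see [12] for local linear fits. Instability of such fits in sparse windows is studied in [14], whereas our poles arise in windows that contain of order $nh$ observations. A denominator of variable sign is known to destroy the moments of local ratio estimators at a fixed point [11], and signed empirical risks are known to cause overfitting [10]. Our threshold is a law of Erdős–Rényi type [5, 3], obtained by the usual exponential change of measure. The analysis of cross-validation through the effect of deleting observations follows an established idea, see, e.g., [1].

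Sections 2 and 3 introduce the model and the estimators. The threshold is found in Section 4 and cross-validation is treated in Section 5. Section 6 contains an example and Section 7 lists open questions.

## 2 Regression mixture

We observe independent pairs $\xi_j=(X_j,Y_j)$, $1\le j\le n$, where

$$Y_j=g^{(\kappa_j)}(X_j)+\varepsilon_j .$$

The label $\kappa_j\in\{1,\dots,M\}$ is unobserved, and its distribution $\mathbf p_j=(p^1_{j;n},\dots,p^M_{j;n})^T$ is known. Given $\kappa_j=k$, the pair $\xi_j$ has a law $F^k$ that does not depend on $j$ or $n$. Under $F^k$ the regressor has density $f^{(k)}$, and the error is independent of it, with mean zero and variance $\sigma_k^2<\infty$.

Put $f_{\mathbf p}=\sum_kp^kf^{(k)}$. Then $\xi_j$ has the law $P_j=\sum_kp^k_{j;n}F^k$, and $X_j$ has the density $f_j=f_{\mathbf p_j}$. We fix a target component $m$ and write $f=f^{(m)}$, $g=g^{(m)}$.

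The letter $C$ denotes constants that may change from line to line. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

## 3 Estimators

### 3.1 The minimax weighting coefficients

Let $\Gamma_n=n^{-1}\sum_j\mathbf p_j\mathbf p_j^T$. The minimax weight $a_j$ is the $m$-th coordinate of $\Gamma_n^{-1}\mathbf p_j$. This definition gives

$$\frac1n\sum_{j=1}^na_jP_j=F^m.\tag{1}$$

### 3.2 The local linear estimator

Throughout, $K(z)=\frac34(1-z^2)\mathbf 1\{|z|<1\}$ and $z_j=(X_j-x)/h$. The mLLE is the first coordinate of the stationary point of

$$J(t_0,t_1)=\sum_ja_jK(z_j)(Y_j-t_0-t_1z_j)^2 .$$

Put

$$S_r=\frac1{nh}\sum_ja_jK(z_j)z_j^r,\qquad \mathbf S(x,h)=\begin{pmatrix}S_0&S_1\\S_1&S_2\end{pmatrix}.$$

Then

$$\hat g(x,h)=(1,0)\,\mathbf S^{-1}\frac1{nh}\sum_ja_jK(z_j)\binom1{z_j}Y_j .\tag{2}$$

We set $\hat g=0$ if $\det\mathbf S=0$.

Let $\lambda(x,h)$ be the smallest eigenvalue of $\mathbf S(x,h)$. It is continuous in $(x,h)$. The functional $J$ has a unique minimum exactly when $\lambda>0$, and is unbounded from below when $\lambda<0$. The *window* at $(x,h)$ is the set $\{i:a_i\ne0,\ |X_i-x|<h\}$. We also use the normalized count

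$$N(x,h)=(nh)^{-1}\#\{i:|X_i-x|\le h\}.$$

The function $\hat g(\cdot,h)$ is piecewise rational. We call $x_*$ a *pole* if $|x-x_*|\,|\hat g(x,h)|$ is bounded away from zero in a one-sided neighborhood of $x_*$. Accuracy of the curve is measured by

$$\mathrm{ISE}(h)=\int\big(\hat g(x,h)-g(x)\big)^2f(x)\,dx .$$

### 3.3 The cross-validation criterion

The subscript $-j$ means that the $j$-th term is deleted from all sums, with $n$ and the other weights unchanged. For a validation set $V\subset\mathbb R$, formula (1) suggests the criterion

$$\mathrm{CV}_V(h)=\frac1n\sum_ja_j\mathbf 1\{X_j\in V\}\big(Y_j-\hat g_{-j}(X_j,h)\big)^2 .\tag{3}$$

## 4 Poles of the modified local linear estimator

We normalize the support of the target component to $[0,1]$ and make the following assumptions.

1. The empirical distribution of $\mathbf p_1,\dots,\mathbf p_n$ converges weakly to a law $\Pi$, and $\Gamma=\int\mathbf p\mathbf p^Td\Pi$ is nonsingular. The $m$-th coordinate $a(\mathbf p)$ of $\Gamma^{-1}\mathbf p$ satisfies $\Pi\{a<0\}>0$.
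2. Every $f^{(k)}$ is bounded and has limits at $0-$ and $1+$. Its restriction to $[0,1]$ is continuous and positive. The target density $f$ vanishes outside $[0,1]$.
3. Every $g^{(k)}$ is bounded, $g$ is continuous on $[0,1]$, and the error distributions have no atoms.

By Assumption 1, $\max_j|a_j-a(\mathbf p_j)|\to0$. So for large $n$ the weights are bounded and a positive fraction of them are negative.

For a unit vector $v=(v_0,v_1)^T$ let $\varphi_v(z)=K(z)(v_0+v_1z)^2$. For $x\in[0,1]$ define

$$\psi_{x\pm}(t)=\int\big(1-e^{-ta(\mathbf p)}\big)f_{\mathbf p}(x\pm)\,\Pi(d\mathbf p),$$

$$\Lambda_x(v,\theta)=\int_{-1}^0\psi_{x-}(\theta\varphi_v(z))\,dz+\int_0^1\psi_{x+}(\theta\varphi_v(z))\,dz,$$

$$I(x)=\min_{|v|=1}\max_{\theta\ge0}\Lambda_x(v,\theta),\qquad I_*=\inf_{0<x<1}I(x),\qquad c_*=1/I_* .\tag{4}$$

The function $\Lambda_x$ is strictly concave in $\theta$ and vanishes at $\theta=0$. Since $\psi'_{x\pm}(0)=f(x\pm)$, we have $\Lambda_x\ge\theta/C-C\theta^2$ for $\theta\le1$. Since $\Pi\{a<0\}>0$, we have $\Lambda_x\le C-\theta/C$ for all $\theta$. Both bounds are uniform in $x$ and $v$. Hence the maximum in (4) is attained in a fixed interval $(0,\Theta]$, and $I$ is bounded away from zero and infinity.

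**Theorem 1.** *Let Assumptions 1–3 hold, $x\in[0,1]$, $h=h_n\to0$ and $nh\to\infty$. Then*

$$\lim\frac1{nh}\log\mathbf P\{\lambda(x,h)<0\}=\lim\frac1{nh}\log\mathbf P\{\lambda(x,h)\le0\}=-I(x).$$

**Theorem 2.** *Let Assumptions 1–3 hold, and let $H_n$ be the supremum of those $h\le1$ for which $\lambda(x,h)\le0$ at some $x\in[0,1]$. Then*

$$\frac{nH_n}{\log n}\xrightarrow{P}c_* .$$

*Moreover, let $h=h_n\to0$ and $nh\to\infty$.*

*(a) If $\liminf nh/\log n>c_*$, then $\hat g(\cdot,h)$ is continuous on $[0,1]$ w.h.p., and $\mathrm{ISE}(h)\xrightarrow{P}0$.*

*(b) If $\limsup nh/\log n<c_*$, then w.h.p. $\hat g(\cdot,h)$ has a pole in $(0,1)$, so that $\int_0^1|\hat g|\,dx=\mathrm{ISE}(h)=\infty$.*

**Remarks.**

1. In case (b) the estimator is consistent at every point of $(0,1)$, by Theorem 1 of [8].
2. We have $\int ap^md\Pi=1$ and $\int a(1-p^m)\,d\Pi=0$. So $\Pi\{a<0\}>0$ holds automatically unless $\Pi\{p^m=1\}>0$, that is, unless a positive fraction of the sample is asymptotically labeled.
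3. With nonnegative weights, (2) is a convex combination of the values of lines through pairs of data points, and there are no poles at any bandwidth.
4. For $0<x<1$ we have $I(x)<2\int f_{\mathbf p}(x)\,d\Pi$. The right-hand side is the exponent of the probability that $(x-h,x+h)$ contains no data. Thus cancellation of weights is exponentially more likely than absence of data.

The proof uses three lemmas. The first shows that the singularities do not cancel, either in (2) or in (3).

**Lemma 1.** *Each of the following holds with probability one.*

*(i) Let $h$ be nonrandom. If $\lambda(x',h)<0<\lambda(x'',h)$ and all windows between $x'$ and $x''$ have at least three elements, then $\hat g(\cdot,h)$ has a pole between $x'$ and $x''$.*

*(ii) If $a_j<0$, $h'<h''$ and $\lambda_{-j}(X_j,h')<0<\lambda_{-j}(X_j,h'')$, then $\inf_{[h',h'']}\mathrm{CV}_V=-\infty$ for every $V\ni X_j$.*

**Proof.** For a set $W$ of indices with nonzero weights, put $s_r=\sum_{i\in W}a_i(u-d_i^2)d_i^r$ and

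$$D=s_0s_2-s_1^2=\sum_{\{i,l\}\subset W}a_ia_l(u-d_i^2)(u-d_l^2)(d_i-d_l)^2 .$$

If $W$ is the window, $u=h^2$ and $d_i=X_i-x$, then $\det\mathbf S$ is a positive multiple of $D$. Where $D\ne0$,

$$\hat g=\frac1D\sum_{i\in W}a_i(u-d_i^2)(s_2-s_1d_i)Y_i .\tag{5}$$

There are finitely many sets $W$, and a nonzero polynomial in the regressors is almost surely nonzero. We consider two one-parameter families. In the first, $u>0$ is fixed and $x$ varies. In the second, $x=X_j$ with $j\notin W$, and $u$ varies.

*Step 1: for $|W|\ge3$, almost surely $s_1$ and $s_2$ have no common zero in either family.* Let $\mu_r=\sum_Wa_id_i^r$, so that $s_r=u\mu_r-\mu_{r+2}$. A common root $u$ forces

$$\mu_1\mu_4-\mu_2\mu_3=0.\tag{6}$$

Already for $|W|\ge2$ the left-hand side is a nonzero polynomial, since the coefficient of $d_id_l^4$ is $a_ia_l$. This settles the second family.

For the first, let $Z=\{d\in\mathbb R^W:s_1=s_2=0\}$. The gradients of $s_1$ and $s_2$ are dependent only if all $d_i$ are roots of one nontrivial linear combination of $u-3d^2$ and $2ud-4d^3$. Such vectors form a semialgebraic set of dimension at most one. Hence $\dim Z\le|W|-2$, and the union of the shifts of $Z$ along $(1,\dots,1)$ is a null set.

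*Step 2: for $|W|\ge3$, almost surely the numerator in (5) is nonzero at every zero of $D$.* In both families the leading coefficient of $D$ is

$$\Delta_W=\sum_{\{i,l\}\subset W}a_ia_l(X_i-X_l)^2,$$

which is almost surely nonzero. So $D$ has finitely many zeros, and they depend only on the regressors. Almost surely the $d_i$ are distinct, and $d_i^2=u$ holds for at most one $i$ at a time. Therefore all coefficients of the $Y_i$ in the numerator can vanish only if $s_1=s_2=0$, which Step 1 excludes. Given the regressors and labels, the $Y_i$ are independent and atomless. This proves the claim.

For (i), take the zero of $\lambda(\cdot,h)$ between $x'$ and $x''$ that is closest to $x''$. Apply Step 2 to the window immediately on the side of $x''$.

*Step 3: the $j$-th term of (3).* Let $h_*$ be the largest zero of $\lambda_{-j}(X_j,\cdot)$ in $[h',h'']$. Let $W$ be the window at $X_j$, without $j$, for $h$ slightly above $h_*$. It contains two positive weights, because the matrix is positive definite there. It also contains a negative weight, because it includes the window for $h'$. So $|W|\ge3$, and by Step 2 the $j$-th term of (3) tends to $-\infty$ as $h\downarrow h_*$.

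*Step 4: the terms with $a_l>0$ stay bounded.* Let $W'$ be the corresponding window at $X_l$, without $l$. If $|W'|\le1$ the estimate is zero. If $|W'|=2$ it is the value of the line through two data points and does not depend on $h$.

Let $|W'|\ge3$. Regard the denominators $D_{j,W}$ and $D_{l,W'}$ as polynomials in $u,X_1,\dots,X_n$. It suffices to show that their resultant with respect to $u$ is a nonzero polynomial, since then they almost surely have no common root.

Suppose first that $W\cup\{j\}\ne W'\cup\{l\}$ and that the resultant vanishes identically. Then there is a common factor $\Phi$ of positive degree in $u$. After exchanging the two polynomials if necessary, there is $i\in W\cup\{j\}$ such that $X_i$ does not occur in $\Phi$. So $\Phi$ divides every coefficient of $D_{j,W}$ as a polynomial in $X_i$.

For $i=j$ this is impossible, because the coefficient of $X_j^4$ is $\Delta_W$, which is free of $u$. For $i\in W$ write

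$$D_{j,W}=D^\circ+a_i(u-d_i^2)(s_0^\circ d_i^2-2s_1^\circ d_i+s_2^\circ),$$

where $\circ$ refers to $W\setminus\{i\}$. The coefficients of $d_i^4,d_i^3,d_i^2$ show that $\Phi$ divides $s_1^\circ$ and $s_2^\circ$. Then (6) holds identically for $W\setminus\{i\}$, a contradiction.

Suppose now that $W\cup\{j\}=W'\cup\{l\}$, and let $\circ$ refer to $W\setminus\{l\}$. On setting $X_l=X_j$, the two polynomials become

$$D^\circ+a_lus_2^\circ\qquad\text{and}\qquad D^\circ+a_jus_2^\circ .$$

Since $a_j<0<a_l$, a common root is a root of both $D^\circ$ and $us_2^\circ$. So either $D^\circ$ vanishes at $u=0$, or $s_1^\circ=s_2^\circ=0$. For generic values of the remaining variables neither happens, and both polynomials have degree two in $u$. Hence the resultant is nonzero.

The remaining terms of (3) are nonpositive, and (ii) follows. □

**Lemma 2.** *(a) Under the conditions of Theorem 1,*

$$\limsup\,(nh)^{-1}\log\mathbf P\{\lambda(x,h)\le0\}\le-I(x).$$

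*(b) For $c>c_*$ there are $\eta>0$ and $A<\infty$ such that w.h.p.*

$$\lambda(x,h)\ge\eta,\quad N(x,h)\le A\qquad\text{for all }x\in[0,1],\ \ c\log n/n\le h\le1.\tag{7}$$

**Proof.** Let $Q(v,x,h)=v^T\mathbf Sv=(nh)^{-1}\sum_ja_j\varphi_v(z_j)$. The exponential Markov inequality and $1+y\le e^y$ give

$$\mathbf P\{Q\le2\eta\}\le\exp\{-nh(\Lambda_n-2\eta\theta)\},$$

where

$$\Lambda_n=\frac1n\sum_j\int_{-1}^1\big(1-e^{-\theta a_j\varphi_v(z)}\big)f_j(x+hz)\,dz .$$

As $n\to\infty$ and $h\to0$, we have $\Lambda_n-\Lambda_x(v,\theta)\to0$ uniformly in $v$ and $\theta\le\Theta$. This holds for each fixed $x\in[0,1]$, and also uniformly in $x\in[h,1-h]$. So in both cases, for any $\epsilon>0$, small $\eta$ and $h_0$, large $n$ and $h\le h_0$,

$$\mathbf P\{Q\le2\eta\}\le e^{-(I(x)-\epsilon)nh}.\tag{8}$$

For arbitrary $x\in[0,1]$, $h\le1$ and $\theta\le1$, formula (1) gives

$$\Lambda_n\ge\theta\int\varphi_v(z)f(x+hz)\,dz-C\theta^2\ge\theta/C-C\theta^2 .$$

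So for small $\eta$ and some $c_1>0$,

$$\mathbf P\{Q\le2\eta\}\le e^{-c_1nh}.\tag{9}$$

The same exponential inequality gives $\mathbf P\{N(x,3h)>A\}\le e^{-(3A-C)nh}$. Choose $A$ so that this is smaller than the bounds (8) and (9).

Consider the cell of points $(x',h')\in[0,1]\times(0,1]$ with $|x'-x|\le h$ and $h\le h'\le2h$. If $N(x,3h)\le A$, then on this cell $N(x',h')\le3A$, and $Q$ is $CA$-Lipschitz in $(v,x'/h,h'/h)$. Hence $\lambda<\eta$ somewhere in the cell implies $Q\le2\eta$ at a point of a nonrandom net. The size of the net depends only on $A$ and $\eta$.

A net in $v$ alone, together with (8), proves (a).

For (b), choose $\epsilon$ with $c(I_*-\epsilon)>1$, and cover the range in (7) by cells with $h=2^kc\log n/n$, $k\ge0$. There are at most $C/h$ cells for each $k$. Bound (8) applies to all but a bounded number of them, and (9) applies to the rest. The total probability of failure is at most

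$$C\sum_{k\ge0}\Big(n^{1-2^kc(I_*-\epsilon)}+n^{-2^kcc_1}\Big)\to0 .$$

It remains to rename $3A$ as $A$. □

Let $E(x,h)$ be the event that all of the following hold:

- $\lambda(x,h)<0<\lambda(x+2h,h)$;
- all windows between $x$ and $x+2h$ have at least three elements;
- $\lambda_{-j}(X_j,h)<0$ for some $j$ with $a_j<0$ and $|X_j-x|<h$.

This event is determined by the regressors that fall in the block $[x-3h,x+3h]$, together with their indices.

**Lemma 3.** *Let $h\to0$ and $nh\to\infty$.*

*(a) For $x\in[0,1]$, $\ \liminf\,(nh)^{-1}\log\mathbf P\{\lambda(x,h)<0\}\ge-I(x)$.*

*(b) If $\limsup nh/\log n<c_*$, then w.h.p. $E(x,h)$ occurs for some $x$ in a fixed compact subinterval of $(0,1)$.*

**Proof.** Let $v$ attain the minimum in (4), and let $\theta_0$ attain the corresponding maximum. Take $\theta>\theta_0$, so that $\gamma:=-\partial_\theta\Lambda_x(v,\theta)>0$. Under a new measure $\tilde{\mathbf P}$, let the $X_j$ be independent with densities

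$$c_j^{-1}f_j(y)\exp\{-\theta a_j\varphi_v((y-x)/h)\}.$$

The normalizing constants satisfy $c_j=1+O(h)$ and $\sum_j\log c_j=-nh\Lambda_n+O(nh^2)$. Hence

$$\frac{d\mathbf P}{d\tilde{\mathbf P}}=\exp\big\{nh\big(\theta Q(v,x,h)-\Lambda_x(v,\theta)+o(1)\big)\big\}.$$

Under $\tilde{\mathbf P}$ the mean of $Q$ tends to $-\gamma$ and its variance is $O(1/(nh))$. So any events $E_n$ with $\tilde{\mathbf P}(E_n)\to1$ satisfy

$$\liminf\frac1{nh}\log\mathbf P(E_n)\ge-\Lambda_x(v,\theta)-\theta\gamma .$$

The right-hand side tends to $-I(x)$ as $\theta\downarrow\theta_0$. Taking $E_n=\{Q<0\}$ proves (a).

For $x\in(0,1)$ we may also take $E_n=E(x,h)$. Indeed, the new densities are bounded above and away from zero on the block. So for a suitable $A$ and every fixed $\delta>0$, with $\tilde{\mathbf P}$-probability tending to one, $N(x,3h)\le A$ and every subinterval of the block of length $\delta h$ contains three points with negative weights. This gives the condition on the windows.

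If $X_j$ is such a point within $\delta h$ of $x$, then

$$Q_{-j}(v,X_j,h)\le Q(v,x,h)+CA\delta+C/(nh),$$

which is negative for small $\delta$. Finally, on $(x+h,x+3h)$ the densities have changed only by the factors $c_j^{-1}$. So $\mathbf S(x+2h,h)\to f(x)\,\mathrm{diag}(1,1/5)$ in $\tilde{\mathbf P}$-probability.

The same argument applies along any sequence $x_n\to x_*\in(0,1)$ and gives

$$\mathbf P(E(x_n,h))\ge\exp\{-nh(I(x_*)+o(1))\}.\tag{10}$$

None of the limits used changes if $o(n)$ observations are deleted and the densities of the others are multiplied, on the block, by factors tending to one uniformly. So (10) remains true after such changes.

To prove (b), choose $x_*\in(0,1)$ and $\epsilon>0$ such that $nh(I(x_*)+\epsilon)\le(1-2\epsilon)\log n$ for large $n$. Place $\nu=\lceil n^{1-\epsilon}\rceil$ consecutive blocks of length $6h$ to the right of $x_*$. Their total length $\omega_n$ tends to zero. By the Markov inequality, they contain at most $n\sqrt{\omega_n}$ observations w.h.p.

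Reveal the contents of the blocks one at a time. Given the blocks revealed so far, the other regressors are independent, with densities $(1+O(\omega_n))f_j$ outside those blocks. Suppose at most $n\sqrt{\omega_n}$ observations have been revealed. Then by (10) the event $E$ occurs in the next block with conditional probability at least $n^{-1+2\epsilon}$. This holds for large $n$ uniformly in the block and the past, because (10) holds along every sequence of such choices. So the probability that $E$ occurs in no block is at most

$$(1-n^{-1+2\epsilon})^\nu+o(1)\to0.\qquad\square$$

**Proof of Theorems 1 and 2.** Theorem 1 follows from Lemmas 2(a) and 3(a). The limit of $nH_n/\log n$ follows from Lemmas 2(b) and 3(b). Theorem 2(b) follows from Lemmas 3(b) and 1(i).

In Theorem 2(a), on the event (7) the estimator is continuous, and

$$|\hat g(x,h)-g(x)|\le\frac1\eta\bigg|\frac1{nh}\sum_ja_jK(z_j)\binom1{z_j}(Y_j-g(x))\bigg|.$$

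By (1) and continuity of $g$, the mean of this vector tends to zero uniformly on $[0,1]$. The variances of its coordinates are at most $C/(nh)$. Integration in $x$ and the Markov inequality finish the proof. □

## 5 Cross-validation of the modified local linear estimator

### 5.1 Validation on the support

For $g\in C^2[0,1]$ put

$$w(x)=\sum_{k=1}^M\Big(\int a^2p^kd\Pi\Big)f^{(k)}(x)\big[\sigma_k^2+(g^{(k)}(x)-g(x))^2\big],$$

$$\alpha=\frac1{100}\int_0^1(g'')^2f\,dx,\qquad\beta=\frac35\int_0^1\frac wf\,dx,\qquad R_n(h)=\alpha h^4+\frac\beta{nh}.$$

Here $\beta>0$. If $g$ is not affine, then $\alpha>0$, and $R_n$ is minimal at $h_{\rm opt}=(\beta/(4\alpha n))^{1/5}$.

**Theorem 3.** *Let Assumptions 1–3 hold. Let $V_n\subset[0,1]$ be nonrandom intervals whose lengths tend to one. Let $\mathcal H_n=[c\log n/n,\bar h_n]$, where $c>0$, $\bar h_n\to0$ and $n^{1/5}\bar h_n\to\infty$.*

*(a) If $c<c_*$, then $\inf_{\mathcal H_n}\mathrm{CV}_{V_n}=-\infty$ w.h.p.*

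*(b) Let $c>c_*$, let $g\in C^2[0,1]$ be nonaffine, and let the errors have finite fourth moments. Then there are random variables $\mathrm{CV}^0$, not depending on $h$, such that*

$$\sup_{h\in\mathcal H_n}\left(\Big|\frac{\mathrm{CV}_{V_n}(h)-\mathrm{CV}^0}{R_n(h)}-1\Big|+\Big|\frac{\mathrm{ISE}(h)}{R_n(h)}-1\Big|\right)\xrightarrow{P}0.\tag{11}$$

*The minimum of $\mathrm{CV}_{V_n}$ on $\mathcal H_n$ is attained w.h.p., and any minimizer $\hat h$ satisfies*

$$\frac{\hat h}{h_{\rm opt}}\xrightarrow{P}1,\qquad\frac{\mathrm{ISE}(\hat h)}{\inf_{\mathcal H_n}\mathrm{ISE}}\xrightarrow{P}1.\tag{12}$$

**Proof.** (a) Apply Lemma 3(b) with the bandwidth $h'=c\log n/n$. W.h.p. it gives an index $j$ with $a_j<0$, $X_j\in V_n$ and $\lambda_{-j}(X_j,h')<0$. By Lemma 2(b), w.h.p. $\lambda_{-j}(X_j,\bar h_n)\ge\eta-C/(n\bar h_n)>0$. Now use Lemma 1(ii).

(b) *Step 1: a smooth version of the error.* For $x\in[0,1]$ let

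$$\mathbf T=\binom{T_0}{T_1}=\frac1{nh}\sum_ja_jK(z_j)\binom1{z_j}\big[Y_j-g(x)-g'(x)(X_j-x)\big].$$

Then $\hat g-g=(1,0)\mathbf S^{-1}\mathbf T$ whenever $\mathbf S$ is invertible.

Cover $\mathcal H_n$ by intervals $[b,2b]$ with $b=2^kc\log n/n\le\bar h_n$. Fix one of them, let $h\in[b,2b]$, and put

$$r_b=b^4+1/(nb),\qquad N=N(x,2b),\qquad\partial=h\frac{\partial}{\partial h}.$$

The constants below do not depend on $n$, $b$, $h$ or $x$. Since $K$ is Lipschitz, $\mathbf S$ and $\mathbf T$ are absolutely continuous in $h$. The operator $\partial$ replaces a kernel $\phi(z)$ in these sums by the bounded kernel $-(z\phi(z))'$. In particular, $|\mathbf S|+|\partial\mathbf S|\le C_0N$ for a constant $C_0$.

Choose a smooth compactly supported function $\chi(N,\mathbf S)$ that equals $(1,0)\mathbf S^{-1}$ on the compact set

$$\{0\le N\le A,\ |\mathbf S|\le C_0A,\ \lambda_{\min}(\mathbf S)\ge\eta/2\}.$$

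Define

$$e(x)=\chi(N,\mathbf S)\mathbf T,\qquad\ell(x,y)=\mathbf 1\{x\in V_n\}\big[e(x)^2-2(y-g(x))e(x)\big].$$

On the event (7), for large $n$, we have $e=\hat g-g$ and $e_{-j}=\hat g_{-j}-g$ on $[0,1]$. So on this event the criterion is continuous in $h$, and

$$\mathrm{CV}_{V_n}(h)-\mathrm{CV}^0=\frac1n\sum_ja_j\ell_{-j}(\xi_j),$$

where $\mathrm{CV}^0=n^{-1}\sum_ja_j\mathbf 1\{X_j\in V_n\}(Y_j-g(X_j))^2$. Note also that $\int\ell\,dF^m=\int_{V_n}e^2f\,dx$.

*Step 2: deleting an observation.* Put $\mathcal S=(N,\mathbf S,\partial\mathbf S)$ and $\mathcal T=(\mathbf T,\partial\mathbf T)$. Let $(\tilde e,L)$ denote either $(e,\ell)$ or $(\partial e,\partial\ell)$. Since $\partial\mathbf S$ is bounded on the support of $\chi$, we can write $\tilde e=\Psi(\mathcal S)\mathcal T$ with a fixed bounded Lipschitz function $\Psi$.

Let $\delta_i(x)=(nb)^{-1}\mathbf 1\{|X_i-x|\le2b\}$ and $\zeta_i=1+|Y_i|$. The $i$-th terms of $\mathcal S$ and $\mathcal T$ are bounded by $C\delta_i$ and $C\delta_i\zeta_i$, respectively, and

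$$\mathbf E\big[\zeta_i^4\mathbf 1\{|X_i-x|\le2b\}\big]\le Cb .$$

By (1) and Taylor's formula, $|\mathbf E\mathcal T|\le Cb^2$. Expanding the fourth moment of a sum of independent centered terms, we obtain

$$\|\mathcal T(x)\|_4\le C\sqrt{r_b}.\tag{13}$$

This remains true when one or two observations are deleted.

With $\tau=|\mathcal T_{-i}(x)|$, the Lipschitz property gives $|\tilde e-\tilde e_{-i}|\le C\delta_i(\zeta_i+\tau)$. Consequently,

$$|e\tilde e-e_{-i}\tilde e_{-i}|\le C\delta_i(\zeta_i+\tau)\Big(\tau+\frac{\zeta_i+\tau}{nb}\Big),\tag{14}$$

$$|L-L_{-i}|(x,y)\le C\delta_i(x)(\zeta_i+|y|+\tau)^2.\tag{15}$$

The same bounds hold if another observation has already been deleted. Also, $|L|\le C|\mathcal T|(1+|y|+|\mathcal T|)$. Independence, (13) and (15) now yield

$$\|L_{-j}(\xi_j)\|_2^2\le Cr_b,\qquad\|(L_{-j}-L_{-ij})(\xi_j)\|_2^2\le\frac{Cb}{(nb)^2}\le\frac{Cr_b}n.\tag{16}$$

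Next, condition on $\xi_i$, apply Minkowski's inequality to the integral in $x$, and use $\int\delta_i\,dx=4/n$. From (15) and (14), respectively,

$$\Big\|\int(L-L_{-i})\,dP_i\Big\|_2\le\frac Cn,\qquad\Big\|\int(L-L_{-i})\,dF^m\Big\|_2\le\frac{C\sqrt{r_b}}n.\tag{17}$$

In the second bound the term containing $y-g(x)$ integrates to zero.

*Step 3: concentration.* Let $Z_j=L_{-j}(\xi_j)-\int L_{-j}\,dP_j$, and define $Z_j^i$ in the same way from $L_{-ij}$. Both have mean zero with respect to $\xi_j$, and $Z_j^i$ does not depend on $\xi_i$. So for $i\ne j$,

$$\mathbf EZ_iZ_j=\mathbf E(Z_i-Z_i^j)(Z_j-Z_j^i).$$

With (16) this gives $\|n^{-1}\sum_ja_jZ_j\|_2^2\le Cr_b/n$. By (1),

$$\frac1n\sum_ja_jL_{-j}(\xi_j)-\int L\,dF^m=\frac1n\sum_ja_jZ_j+\frac1n\sum_ja_j\int(L_{-j}-L)\,dP_j .$$

By (17), the last term has $L_2$ norm at most $C/n\le C\sqrt{r_b/n}$.

The Efron–Stein inequality [2, Section 3.1] states that a square integrable function $\Xi$ of independent variables satisfies $\mathbf{Var}\,\Xi\le\sum_i\mathbf E(\Xi-\Xi_i)^2$, whenever $\Xi_i$ does not depend on the $i$-th variable. With (17) it gives $\mathbf{Var}\int L\,dF^m\le Cr_b/n$.

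Let $G(h)$ be either of the processes

$$\frac1n\sum_ja_j\ell_{-j}(\xi_j)-\mathbf E\int_{V_n}e^2f\,dx,\qquad\int_{V_n}e^2f\,dx-\mathbf E\int_{V_n}e^2f\,dx .$$

We have shown that $\|G\|_2+\|\partial G\|_2\le C\sqrt{r_b/n}\le Cr_b\sqrt b$. Therefore

$$\mathbf E\sup_{[b,2b]}|G|\le\mathbf E|G(b)|+\int_b^{2b}\mathbf E|\partial G|\,\frac{dh}h\le Cr_b\sqrt b .$$

On $[b,2b]$ we have $r_b\le CR_n(h)$, and the sum of $\sqrt b$ over all the intervals is at most $C\bar h_n^{1/2}$. Hence

$$\sup_{\mathcal H_n}|G|/R_n\xrightarrow{P}0.\tag{18}$$

*Step 4: the mean.* Take any sequence $h\in\mathcal H_n$ and any $x\in(0,1)$. Then $\mathbf S\to f(x)\,\mathrm{diag}(1,1/5)$ in probability. Since (7) holds w.h.p., $\chi\to(1/f(x),0)$ in probability, and also in $L_4$ because $\chi$ is bounded. By (13), $\|e-T_0/f(x)\|_2=o(\sqrt{r_b})$.

Using (1), $\int z^2K=1/5$ and $\int K^2=3/5$, we find

$$\mathbf ET_0=\tfrac1{10}g''(x)f(x)h^2+o(h^2),\qquad nh\,\mathbf{Var}\,T_0\to\tfrac35w(x).$$

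The second limit holds at the common Lebesgue points of the $g^{(k)}$. As $\mathbf Ee^2\le Cr_b$, dominated convergence gives

$$\mathbf E\int_{V_n}e^2f\,dx=R_n(h)(1+o(1)).$$

The sequence was arbitrary, so this is uniform on $\mathcal H_n$. Together with (18), applied to $V_n$ and to $[0,1]$, it proves (11).

Since $h_{\rm opt}\in\mathcal H_n$ for large $n$, (11) implies $R_n(\hat h)/R_n(h_{\rm opt})\to1$ in probability, and (12) follows. □

### 5.2 Validation beyond the support

In a mixture the data need not end where the target component ends. Beyond that point the matrix $\mathbf S$ has mean zero, and taking $h$ above the threshold does not help.

**Theorem 4.** *Let Assumptions 1–3 hold. Let $U$ be an open interval, disjoint from $[0,1]$, on which all the regressor densities are continuous. Suppose that $f^{(k)}>0$ on $U$ for some $k$ with $\int a^2p^kd\Pi>0$. Let $h\to0$, $nh/\log n\to\infty$, and fix $\rho>1$. Then w.h.p. $\hat g(\cdot,h)$ has a pole in $U$, and*

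$$\inf_{[h,\rho h]}\mathrm{CV}_V=-\infty\qquad\text{for every }V\supset U .$$

**Remarks.**

1. The theorem covers the criterion computed from all observations ($V=\mathbb R$) and bandwidths of the optimal order $n^{-1/5}$.
2. For $M=2$ and $k\ne m$, the condition $\int a^2p^kd\Pi>0$ follows from Assumption 1, since $a>0$ at the point $p^m=1$.

**Proof.** Replace $U$ by a compact subinterval. Since $k\ne m$, we have $\int ap^kd\Pi=0$. So for some $\delta>0$ a positive fraction of the indices satisfy

$$a_j<0,\qquad p^k_{j;n}>\delta.\tag{19}$$

As $nh/\log n\to\infty$, a union bound shows that w.h.p. every window centered in $U$ has at least three elements.

Fix distinct points $x_1,\dots,x_\nu\in U$. By (1), the six-dimensional vectors

$$\sqrt{nh}\,\big(S_r(x_l,h),S_r(x_l,\rho h)\big)_{r=0,1,2},\qquad1\le l\le\nu,$$

have mean zero for large $n$. By the Lindeberg theorem they converge jointly to independent centered Gaussian vectors. The $l$-th covariance matrix is the positive number $\int a^2f_{\mathbf p}(x_l)\,d\Pi$ times the Gram matrix of the functions

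$$K(z)z^r,\qquad\rho^{-1}K(z/\rho)(z/\rho)^r,\qquad r=0,1,2.$$

These functions are linearly independent, as is seen by looking first at $1<z<\rho$. So the limits are nondegenerate.

It follows that each sign of $\lambda(x_l,h)$ has a positive limiting probability, and the event $\lambda(x_l,h)<0<\lambda(x_l,\rho h)$ has a limiting probability $q>0$. By scale invariance, these probabilities do not depend on $x_l$. Since $\nu$ is arbitrary, $\lambda(\cdot,h)$ takes both signs on $U$ w.h.p. Lemma 1(i) gives a pole.

Now take $\nu$ indices satisfying (19). Each of their regressors falls in $U$ with probability at least some $q'>0$. These observations contribute $o(1)$ to $\sqrt{nh}\,\mathbf S$. So the limit theorem applies to the matrices $\mathbf S_{-j}(X_j,\cdot)$ conditionally on the $\nu$ regressors. The densities of these regressors are dominated by $f^{(1)}+\dots+f^{(M)}$.

By dominated convergence, with probability at least $1-(1-qq')^\nu-o(1)$, one of the chosen indices has $X_j\in U$ and

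$$\lambda_{-j}(X_j,h)<0<\lambda_{-j}(X_j,\rho h).$$

Let $\nu\to\infty$ and apply Lemma 1(ii). □

### 5.3 A data-driven bandwidth

Both failures can be avoided without knowing $c_*$ or the support. Divide $\mathbb R$ into bins of length $1/\log n$, and put $\hat F(B)=n^{-1}\sum_ja_j\mathbf 1\{X_j\in B\}$. Call a bin $B$ *heavy* if $\hat F(B)>n^{-1/3}$. Let $\hat V$ be the union of the bins whose two neighbors are both heavy.

**Corollary.** *Under the conditions of Theorem 3(b), any minimizer of $\mathrm{CV}_{\hat V}$ on $[(\log n)^2/n,\bar h_n]$ satisfies (12).*

**Proof.** By (1), $\mathbf E\hat F(B)=\int_Bf$. The sum of $\mathbf{Var}\,\hat F(B)$ over all bins is at most $C/n$. So w.h.p. $|\hat F(B)-\int_Bf|<n^{-1/3}$ for every bin.

On this event, for large $n$, the bins inside $[0,1]$ are heavy and those disjoint from $(0,1)$ are not. At most two bins remain undecided. Thus w.h.p. $\hat V$ is one of at most four nonrandom subintervals of $[0,1]$ whose lengths tend to one. Apply (11) to each of them. For large $n$ the search interval lies in $\mathcal H_n$ and contains $h_{\rm opt}$, so (12) follows as before. □

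## 6 Numerical example

The simulations in [8] use $M=2$, $p^1_{j;n}=j/n$ and uniform regressors on $[0,1]$. For $m=1$ this gives $a=6p^1-2$ and, inside the support,

$$\psi(t)=1-e^{-t}\,\frac{\sinh3t}{3t}.$$

A coarse numerical evaluation of (4), not used in the proofs, gives $I(x)\approx0.17$ for $0<x<1$ and $I(0)\approx0.06$. So $c_*\approx6$. For comparison, the exponent of an empty interior window is $2$.

The bandwidth in [8] is $h=1.816\,n^{-1/5}$. At the boundary, $nhI(0)$ is about $4$ for $n=100$ and about $9$ for $n=250$. In the interior, $nhI(0.5)$ is about $12$ already for $n=100$. Theorem 1 gives only the exponential order, but these values suggest that 1000 replications will contain nearly singular matrices only at $x=0$, $n=100$. This is where Table 1 of [8] reports its exceptional variance of $9.78$.

## 7 Conclusion

For the Epanechnikov kernel and under Assumptions 1–3, pointwise consistency of the mLLE does not ensure a usable curve. The constant $c_*$ separates bandwidths that give an infinite integrated error from those that give a vanishing one. With additional smoothness and moments, it also separates failure of cross-validation on the support from asymptotic optimality.

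We have not treated the critical case $nh/\log n\to c_*$ or the local choice of a bandwidth at a boundary point. The negative results concern minimization of (3) over an interval. The behavior of this criterion on a coarse grid in those regimes remains open.
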